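\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\x}{\bm{x}}
\newcommand{\B}{\mathbb{B}_{\rho}(\bm{x})}
\newcommand{\BN}{\mathbb{B}_{\rho(N)}(\bm{x})}

\title{Posterior Variance Bounds for Gaussian Processes\\
by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior variance of a Gaussian process with a Lipschitz continuous
kernel can be bounded by counting the training samples near the test point.
Lederer, Umlauft and Hirche proved this by combining the monotonicity of the
variance in the data, a spectral estimate and the Gershgorin theorem. This
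paper replaces all three by one application of the Cauchy--Schwarz
inequality. The argument takes a few lines and gives a smaller bound, which
we show to be best possible. Furthermore, we give a short proof of their
convergence condition for randomly drawn training data.
\end{abstract}

\section{Introduction}

Gaussian process (GP) regression returns a variance with every
prediction~\cite{Rasmussen2006}. This variance determines the width of the
confidence intervals used in Bayesian optimization~\cite{Shekhar2018} and in
learning-based control~\cite{Lederer2021,Lederer2023}. Guarantees in these
fields therefore depend on how it decreases as data is collected.

The main theorem of Lederer, Umlauft and
Hirche~\cite[Theorem~3.1]{Lederer2019} answers this question for Lipschitz
continuous kernels in terms of the number of samples in a ball around the test
point. Its proof discards the samples outside the ball and estimates the
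largest eigenvalue of the remaining kernel matrix. However, neither the
reduction of the data set nor any eigenvalue is needed.

The contribution of this paper is a direct proof of this theorem. We apply
the Cauchy--Schwarz inequality to the vector which averages the samples in
the ball, and insert the Lipschitz condition. No other result is used. Under
the same hypotheses, this removes a term from the bound and yields the exact
worst case. The theorem is printed in~\cite{Lederer2019} with a misplaced
factor, which makes it false for prior variances above one. We prove the
correct form for every prior variance, and the printed form for prior
variances up to one. Finally, we shorten the proof of the second theorem
of~\cite{Lederer2019} to the computation of one expectation.

Section~\ref{sec:related} recalls the known bound and discusses earlier work.
Our results are stated in Section~\ref{sec:results} and illustrated in
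Section~\ref{sec:num}. Complete proofs are given in the appendices.

\section{Related Work}
\label{sec:related}

\subsection{Gaussian Process Regression}

Let $f$ be a zero mean GP with a symmetric, positive semidefinite kernel
$k:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$. It is observed at
inputs\footnote{Bold symbols denote vectors and matrices, $\bm{I}_N$ is the
identity matrix, $\|\cdot\|$ is the Euclidean norm, and $|\mathbb{B}|$ is the
number of elements of a set $\mathbb{B}$.}
$\x^{(1)},\ldots,\x^{(N)}\in\mathbb{X}\subseteq\mathbb{R}^d$ under
independent Gaussian noise of variance $\sigma_n^2>0$. Let $\bm{K}_N$ have
entries $k(\x^{(i)},\x^{(j)})$ and let $\bm{k}_N(\x)$ have entries
$k(\x^{(i)},\x)$. The matrix $\bm{A}_N=\bm{K}_N+\sigma_n^2\bm{I}_N$ is
positive definite, and the posterior variance of $f(\x)$ is
\begin{equation}
\sigma_N^2(\x)=k(\x,\x)-\bm{k}_N^T(\x)\bm{A}_N^{-1}\bm{k}_N(\x).
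\label{eq:var}
\end{equation}
We call $L_k>0$ a Lipschitz constant of the kernel if
\begin{equation}
|k(\bm{z},\bm{z}')-k(\bm{z},\bm{z}'')|\leq L_k\|\bm{z}'-\bm{z}''\|
\qquad\forall\,\bm{z},\bm{z}',\bm{z}''\in\mathbb{X}.
\label{eq:lip}
\end{equation}
In particular, a Lipschitz constant for both arguments jointly has this
property. The samples near a test point are indexed by
$\B=\{i\leq N:\|\x^{(i)}-\x\|\leq\rho\}$, so that repeated inputs are counted
with multiplicity.

\subsection{Posterior Variance Bounds for Lipschitz Continuous Kernels}

For $0\leq\rho\leq k(\x,\x)/L_k$, the bound of Lederer, Umlauft and Hirche is
\begin{equation}
\sigma_N^2(\x)\leq
\frac{\bigl(4k(\x,\x)L_k\rho-L_k^2\rho^2\bigr)|\B|+\sigma_n^2k(\x,\x)}
{|\B|\bigl(k(\x,\x)+2L_k\rho\bigr)+\sigma_n^2}.
\label{eq:luh}
\end{equation}
Their proof has four ingredients. The quadratic form in \eqref{eq:var} is
bounded through the largest eigenvalue of the kernel matrix. This eigenvalue
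is bounded with the Gershgorin theorem. The data is restricted to the ball by
the result that additional samples never increase the
variance~\cite{Vivarelli1998}. Finally, the extreme kernel values on the ball
are estimated with \eqref{eq:lip}.

\begin{remark}
\label{rem:misprint}
Inequality \eqref{eq:luh} is the form reached in the proof
in~\cite{Lederer2019}. It is also the form stated by the same authors
in~\cite[Section~3.1]{Lederer2021}, when the reference point used there is
the test point. The printed statement of~\cite[Theorem~3.1]{Lederer2019} has
$k(\x,\x)L_k^2\rho^2$ in place of $L_k^2\rho^2$. For $k(\x,\x)\leq1$, it
follows from \eqref{eq:luh}. It cannot hold in general: for $k(\x,\x)=5$,
$\rho=5/L_k$, $|\B|=1$ and $\sigma_n^2=1$, it reads $\sigma_N^2(\x)\leq-5/4$.
\end{remark}

\subsection{Literature Review}

The use of nearby samples alone goes back at least to Williams and
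Vivarelli~\cite{Williams2000}, who keep one or two of them. Shekhar and
Javidi~\cite[Proposition~3]{Shekhar2018} obtain a local bound for isotropic
kernels, using mutual information and the Woodbury identity. The Gershgorin
argument of~\cite{Lederer2019} is extended to multiple outputs
in~\cite[Lemma~7]{Lederer2020}, and further variants of the bound appear
in~\cite{Lederer2021,Lederer2023,Bloor2026}. A recent restatement by Guo and
Huang~\cite[Theorem~G.1]{Guo2026} is again derived by reducing the data set
to the ball.

The principle behind our proof is classical. The posterior mean is the best
linear predictor~\cite{Stein1999}, so every choice of weights gives an upper
bound on the variance. This is the usual way to bound the power function in
scattered data approximation~\cite{Wu1993,Wendland2004}. Averaging replicated
observations is standard in stochastic kriging~\cite{Wang2017}, and our use
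of \eqref{eq:lip} resembles the usual estimate of the kernel
metric~\cite[Lemma~2]{Lederer2023}. For random inputs, we use the exponential
moment method of Chernoff~\cite{Chernoff1952}. We claim none of these ideas
as new. To our knowledge, the resulting proof of \eqref{eq:luh} and its sharp
form \eqref{eq:main} have not been given before.

\section{Posterior Variance Bounds by Local Averaging}
\label{sec:results}

We treat fixed training inputs in Section~\ref{subsec:bound} and randomly
drawn inputs in Section~\ref{subsec:random}.

\subsection{Variance Bound and Asymptotic Behavior}
\label{subsec:bound}

The idea is to predict $f(\x)$ from a single number, the mean of the
observations in the ball. Averaging divides the noise variance by $|\B|$,
while the Lipschitz condition keeps the mean correlated with $f(\x)$. This
leads to the following theorem.

\begin{theorem}
\label{th:main}
Let the kernel have Lipschitz constant $L_k$. For all training inputs, all
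$\x\in\mathbb{X}$ and all $0\leq\rho\leq k(\x,\x)/L_k$,
\begin{equation}
\sigma_N^2(\x)\leq k(\x,\x)-
\frac{|\B|\bigl(k(\x,\x)-L_k\rho\bigr)^2}{|\B|\,k(\x,\x)+\sigma_n^2}.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:luh} holds.
\end{theorem}

The right side of \eqref{eq:luh} is obtained by adding $2L_k\rho|\B|$ to the
denominator in \eqref{eq:main}. Hence, \eqref{eq:main} is strictly smaller
whenever the ball contains a sample and $0<\rho<k(\x,\x)/L_k$. It cannot be
improved further without more information.

\begin{proposition}
\label{prop:sharp}
Prescribe positive values of $k(\x,\x)$, $L_k$ and $\sigma_n^2$, a radius
$0\leq\rho\leq k(\x,\x)/L_k$ and a number of samples $|\B|\geq1$. Then, there
are a kernel satisfying \eqref{eq:lip} on $\mathbb{X}=\mathbb{R}^d$ and
training inputs with these values for which \eqref{eq:main} is an equality.
\end{proposition}

Consequently, Theorem~\ref{th:main} implies the printed inequality from
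Remark~\ref{rem:misprint} for every choice of these parameters at which that
inequality is valid under \eqref{eq:lip}. The same averaging also gives the
isotropic bound~\cite[Corollary~3.1]{Lederer2019}.

\begin{corollary}
\label{cor:iso}
Let $k(\bm{z},\bm{z}')=k(\|\bm{z}-\bm{z}'\|)$ on $\mathbb{R}^d$ with
non-increasing $k(\cdot)$. If $|\B|\geq1$, then
\[
\sigma_N^2(\x)\leq k(0)-\frac{k^2(\rho)}{k(0)+\sigma_n^2/|\B|}.
\]
\end{corollary}

For the asymptotic analysis, it is convenient to separate the effects of
distance and noise. This recovers~\cite[Corollary~3.2]{Lederer2019}.

\begin{corollary}
\label{cor:conv}
If $|\B|\geq1$ in Theorem~\ref{th:main}, then
\[
\sigma_N^2(\x)\leq 2L_k\rho+\frac{\sigma_n^2}{|\B|}.
\]
Hence, $\sigma_N^2(\x)\to0$ along any sequence of inputs which admits radii
$\rho(N)\leq k(\x,\x)/L_k$ with $\rho(N)\to0$ and $|\BN|\to\infty$.
\end{corollary}

\subsection{Conditions on Sampling Distributions}
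\label{subsec:random}

For random inputs, it remains to check that a shrinking ball collects
arbitrarily many samples. The next theorem
contains~\cite[Theorem~3.2]{Lederer2019}, whose original proof estimates all
even central moments of the binomial distribution through a multinomial
expansion. A single exponential moment suffices.

\begin{theorem}
\label{th:ball}
Let $\x^{(1)},\x^{(2)},\ldots$ be independent and identically distributed.
Suppose that the radii $\rho(N)$ and constants $c,\epsilon>0$ satisfy
\[
\tilde{p}(N):=P\bigl(\|\x^{(1)}-\x\|\leq\rho(N)\bigr)\geq cN^{-1+\epsilon}
\]
for all sufficiently large $N$. Then, almost surely,
$|\BN|\geq\frac{c}{2}N^{\epsilon}$ for all sufficiently large $N$. In
particular, $|\BN|\to\infty$ almost surely.
\end{theorem}

For example, suppose that the inputs have a density bounded below by
$p_0>0$ near $\x$. For small radii, we have
$\tilde{p}(N)\geq p_0V_d\rho^d(N)$, where $V_d$ is the volume of the unit
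ball. The theorem then applies to all radii which tend to zero and are at
least a positive multiple of $N^{-1/d+\delta}$ for some $\delta>0$.

\section{Numerical Evaluation}
\label{sec:num}

We compare the bounds for the Mat\'ern kernel $k(x,x')=e^{-|x-x'|}$, for
which $L_k=1$, with $\sigma_n^2=0.1$. All $N$ inputs are placed at $x+\rho$,
so that the exact variance is $1-e^{-2\rho}/(1+0.1/N)$. For small radii,
Table~\ref{tab:num} shows an improvement by a factor close to two. This
reflects the leading terms $2L_k\rho$ of \eqref{eq:main} and $4L_k\rho$ of
\eqref{eq:luh}.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$N$ & $\rho$ & $\sigma_N^2(x)$ & bound \eqref{eq:main} & bound \eqref{eq:luh}\\
\midrule
1   & 0.5  & 0.6656 & 0.7727 & 0.8810\\
10  & 0.1  & 0.1894 & 0.1980 & 0.3306\\
100 & 0.01 & 0.0208 & 0.0209 & 0.0401\\
\bottomrule
\end{tabular}
\caption{Posterior variance and bounds, evaluated from their closed forms}
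\label{tab:num}
\end{table}

\section{Conclusion}

In this paper we derive the posterior variance bound of Lederer, Umlauft and
Hirche from the Cauchy--Schwarz inequality and the Lipschitz condition alone.
The proof needs neither eigenvalues nor the monotonicity of the variance, and
it gives the best possible bound in terms of the same quantities.

\appendix

\section{Variance Bound and Asymptotic Behavior}

We abbreviate $\kappa=k(\x,\x)$, $t=L_k\rho$, $m=|\B|$ and, if $m\geq1$,
$s=\sigma_n^2/m$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $m=0$, both bounds read $\sigma_N^2(\x)\leq\kappa$, which is clear from
\eqref{eq:var}. Otherwise, let $\bm{u}\in\mathbb{R}^N$ equal $1/m$ on $\B$
and $0$ elsewhere, and put $b=\bm{u}^T\bm{k}_N(\x)$. For $i,j\in\B$,
condition \eqref{eq:lip} gives $k(\x^{(i)},\x)\geq\kappa-t$ and
$k(\x^{(i)},\x^{(j)})\leq k(\x^{(i)},\x)+t$. Averaging over $i$ and $j$
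yields
\[
b\geq\kappa-t\geq0,\qquad \bm{u}^T\bm{A}_N\bm{u}\leq b+t+s.
\]
The Cauchy--Schwarz inequality for $\bm{u}$ and $\bm{A}_N^{-1}\bm{k}_N(\x)$
in the inner product $\bm{v}^T\bm{A}_N\bm{w}$ now gives
\begin{equation}
\bm{k}_N^T(\x)\bm{A}_N^{-1}\bm{k}_N(\x)
\;\geq\;\frac{b^2}{\bm{u}^T\bm{A}_N\bm{u}}
\;\geq\; b\cdot\frac{b}{b+t+s}
\;\geq\;\frac{(\kappa-t)^2}{\kappa+s},
\label{eq:cs}
\end{equation}
where the last step holds because both factors are non-negative and
increasing in $b\geq0$. Subtracting from $\kappa$ proves \eqref{eq:main}.
Enlarging the last denominator by $2t$ proves \eqref{eq:luh}, since
\[
\kappa-\frac{(\kappa-t)^2}{\kappa+2t+s}
=\frac{(4\kappa t-t^2)m+\sigma_n^2\kappa}{m(\kappa+2t)+\sigma_n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take the triangular kernel
$k(\bm{z},\bm{z}')=\max\{0,\kappa-L_k|z_1-z_1'|\}$, which satisfies
\eqref{eq:lip}. It is positive semidefinite, because it is the
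$L^2(\mathbb{R})$ inner product of the indicator functions of
$[L_kz_1,L_kz_1+\kappa]$ and $[L_kz_1',L_kz_1'+\kappa]$. Place all $N=m$
inputs at $\x+(\rho,0,\ldots,0)^T$. With $\bm{1}$ the vector of ones, we have
$\bm{k}_N(\x)=(\kappa-t)\bm{1}$ and
$\bm{A}_N\bm{1}=(m\kappa+\sigma_n^2)\bm{1}$. Substituting into \eqref{eq:var}
gives equality in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Summing the entries of the kernel matrix of $M$ collinear points with spacing
$\rho$ gives $0\leq Mk(0)+M(M-1)k(\rho)$ for every $M$, so $k(\rho)\geq0$.
With $\bm{u}$ and $b$ as above, we have $b\geq k(\rho)$ and
$\bm{u}^T\bm{A}_N\bm{u}\leq k(0)+s$. The first inequality in \eqref{eq:cs},
which holds for every kernel, proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
The right side of \eqref{eq:main} equals
$(\kappa(2t+s)-t^2)/(\kappa+s)$, which is at most $2t+s$. Under the stated
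conditions, both $t$ and $s$ tend to zero.
\end{proof}

\section{Conditions on Sampling Distributions}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let the hypothesis hold for $N\geq N_0$, and put $M_N=|\BN|$ and
$a_N=\frac{c}{2}N^{\epsilon}$. By independence,
$E[2^{-M_N}]=(1-\tilde{p}(N)/2)^N\leq e^{-a_N}$ for $N\geq N_0$. Therefore,
\[
E\Biggl[\,\sum_{N\geq N_0}2^{a_N-M_N}\Biggr]
\leq\sum_{N\geq N_0}(2/e)^{a_N}<\infty.
\]
The series on the left thus converges almost surely. Its terms are then
eventually at most $1$, which means $M_N\geq a_N$.
\end{proof}

\end{document}
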